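\documentclass[a4paper,12pt]{article}
\usepackage[total={6in,9in},top=1in,left=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{asm}[thm]{Assumption}

\newcommand\X{\mathcal X}
\newcommand\C{\mathcal C}
\newcommand\eps{\varepsilon}
\newcommand\ps{\mathsf{PS}}
\newcommand\pws{\mathsf{PWS}}
\newcommand\block[1]{\par\smallskip\noindent\textit{#1}}

\title{A Short Analysis of Generalized Probability Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}\small
\textbf{Abstract.}
We give a short proof of Mattern's bound on the redundancy of generalized
Probability Smoothing with respect to a Piecewise Stationary Source.
The proof applies Jensen's inequality once, to the update rule itself, and then
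evaluates two sums.
It covers every finite alphabet and the full range of parameters.
It also yields a sharper bound: the term that couples the share factor, the
smoothing rate and the sequence length disappears.
\end{quote}

\section{Introduction}

\paragraph{Background.}
A statistical compressor that predicts the distribution $p$ and then sees the
letter $x$ spends about $\log(1/p(x))$ nats on it.
Probability Smoothing (PS), which the PAQ compressors use, is one of the cheapest
ways to maintain such a prediction.
After each letter it keeps a fraction $\alpha$ of the current distribution and
gives the freed mass to that letter, except for a share $\eps$ that is spread
over the other letters \cite{mattern11}.
To measure how well PS follows changing statistics, one compares it to a
Piecewise Stationary Source (PWS), which may switch distributions at arbitrary
positions.
The excess code length of PS is its \emph{redundancy}.

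\paragraph{Previous Work.}
For a binary alphabet and $\eps=0$, Mattern \cite{mattern15} obtained redundancy
$O(S\sqrt T)$ for $T$ letters and $S$ segments by determining worst-case inputs.
In \cite[Theorem~4.5]{mattern17} he treated finite alphabets and positive share
factors, and replaced $S$ by the total variation of the PWS.
That theorem is our subject.
Its proof, the only one we know of, first derives a progress invariant for
$\eps=0$ by a maximization and two estimates on the logarithm.
A perturbation lemma carries the invariant over to $\eps>0$.
A third lemma bounds differences of KL divergences at segment boundaries.
Since that lemma excludes small probabilities, the argument is run against an
auxiliary, smoothed PWS and translated back at the end.

The closest relative of PS in online learning is Soft-Bayes, which turns into PS
with $\eps=0$ when its experts are point masses.
Orseau, Lattimore and Legg \cite[Lemma~4]{orseau17} analyze it by a reverse
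Jensen inequality that resembles Mattern's invariant.
Bounds in terms of the variation of a competitor go back at least to Herbster
and Warmuth \cite{herbster01}.
For recent bounds of this type on other discounted estimators see \cite{xie26}.

\paragraph{Our Contribution.}
We prove Mattern's theorem without the maximization, the perturbation lemma, the
lemma on KL differences and the auxiliary PWS.
The idea is to compare the PWS to the prediction that PS holds \emph{after}
seeing the letter.
For that prediction the required inequality results from averaging the update
rule and taking logarithms, whatever the share factor is.

The tools are known.
Charging the loss to the updated prediction underlies the be-the-leader argument
\cite{kalai05} and the analysis of implicit updates \cite{campolongo21}.
Making a sum telescope by adding the terms of all unobserved letters is taken
from \cite[proof of Theorem~3]{orseau17}; the uniform distribution plays the same
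role in \cite{mattern17}.
Summation by parts on log-probabilities is how Cesa-Bianchi, Gaillard, Lugosi and
Stoltz \cite{cesabianchi12} analyze Fixed Share.
What we add is the one-step argument of Lemma~\ref{lem:invariant} and the
observation that, given this lemma, those two summations are the whole proof.

Sections~\ref{sec:notation} and~\ref{sec:models} fix the notation and the two
models.
Section~\ref{sec:analysis} contains the proof, which uses none of the cited
results, and Section~\ref{sec:conclusion} sums up.

\section{Notation}
\label{sec:notation}

\paragraph{Alphabet and Sequence.}
The alphabet is $\X=\{1,\dots,N\}$, where $N\geq2$, and $x_{1:T}=x_1\dots x_T$ is
an arbitrary input over $\X$.
Sums over $x$ range over $\X$ and sums over $t$ range over $1,\dots,T$, unless
limits are given.
The bracket $[x=y]$ is $1$ if $x=y$ and $0$ otherwise.

\paragraph{Vectors and Distributions.}
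For $f,g\colon\X\to\mathbb R$ let $\langle f,g\rangle:=\sum_x f(x)g(x)$ and
$\lVert f\rVert:=\sum_x\lvert f(x)\rvert$.
We write $u$ for the uniform distribution and
$D(q\parallel p):=\sum_x q(x)\log(q(x)/p(x))\geq0$ for the KL divergence.
Logarithms are natural, and $\log(c/0):=\infty$ for $c>0$.

\section{The Models}
\label{sec:models}

\paragraph{Probability Smoothing.}
Our parameter range is that of \cite[Assumption~4.1]{mattern17}.

\begin{dfn}
\label{dfn:ps}
Let $0<\alpha<1$, let $0\leq\eps\leq1-\frac1N$ and let $p_1$ be a distribution
with $p_1(x)\geq\frac\eps{N-1}$ for all $x$.
The model $\ps$ with parameters $(\alpha,\eps,p_1)$ predicts $p_t$ in step $t$,
where
\[
  p_{t+1}(x):=\alpha\,p_t(x)+(1-\alpha)\cdot
  \begin{cases}
    1-\eps,&\text{if $x=x_t$,}\\
    \frac\eps{N-1},&\text{if $x\neq x_t$.}
  \end{cases}
\]
Its code length is $\ell_\ps(x_{1:T}):=\sum_t\log(1/p_t(x_t))$.
\end{dfn}

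Every $p_t(x)$ is an average of the numbers $p_1(x)$, $1-\eps$ and
$\frac\eps{N-1}$.
None of them is below $\frac\eps N$, so
\begin{equation}
  p_t(x)\geq\frac\eps N\quad\text{for all $t$ and $x$.}
  \label{eq:floor}
\end{equation}

\paragraph{Piecewise Stationary Sources.}
It is convenient to index the distributions of the competitor by time.

\begin{dfn}
\label{dfn:pws}
A model $\pws$ splits $\{1,\dots,T\}$ into intervals, its segments, and attaches
a distribution to each.
Let $q_t$ be the distribution of the segment that contains $t$.
The code length and the complexity of $\pws$ are
\[
  \ell_\pws(x_{1:T}):=\sum_t\log\frac1{q_t(x_t)}
  \quad\text{and}\quad
  \C_\pws:=1+\sum_{t=2}^T\lVert q_t-q_{t-1}\rVert.
\]
\end{dfn}

Only segment boundaries contribute to the last sum, hence $\C_\pws$ is the
complexity of \cite[Definition~3.3]{mattern17}.
If we let $q_0$ be the zero vector, then
$\C_\pws=\sum_t\lVert q_t-q_{t-1}\rVert$.

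\section{Analysis}
\label{sec:analysis}

\paragraph{Outline.}
We split the redundancy of step $t$ at the updated prediction,
\begin{equation}
  \log\frac{q_t(x_t)}{p_t(x_t)}
  =\log\frac{q_t(x_t)}{p_{t+1}(x_t)}+\log\frac{p_{t+1}(x_t)}{p_t(x_t)}.
  \label{eq:split}
\end{equation}
The first term is the redundancy PS would have if it could look one letter ahead.
The second is the price of lagging behind by one letter.

\paragraph{Look-Ahead Invariant.}
The first term is controlled by the update rule alone.

\begin{lem}[Look-Ahead Invariant]
\label{lem:invariant}
Let $0<\alpha<1$ and $0\leq\eps<1$.
Suppose that the positive distributions $p,p'$ and the letter $y$ satisfy
\begin{equation}
  p'(x)\geq\alpha\,p(x)+(1-\alpha)(1-\eps)\cdot[x=y]\quad\text{for all $x$.}
  \label{eq:update}
\end{equation}
Then every distribution $q$ with $q(y)>0$ satisfies
\[
  \log\frac{q(y)}{p'(y)}
  \leq\log\frac1{1-\eps}+\frac\alpha{1-\alpha}\sum_x q(x)\log\frac{p'(x)}{p(x)}.
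\]
\end{lem}

\begin{proof}
Multiply \eqref{eq:update} by $q(x)/p'(x)$ and sum over $x$ to get
\[
  1\geq\sum_x\alpha\,q(x)\cdot\frac{p(x)}{p'(x)}
       +(1-\alpha)\cdot\frac{(1-\eps)\,q(y)}{p'(y)}.
\]
The weights $\alpha q(1),\dots,\alpha q(N)$ and $1-\alpha$ add up to $1$.
So taking logarithms and applying Jensen's inequality gives
\[
  0\geq\sum_x\alpha\,q(x)\cdot\log\frac{p(x)}{p'(x)}
       +(1-\alpha)\cdot\log\frac{(1-\eps)\,q(y)}{p'(y)}.
\]
After division by $1-\alpha$ this is the claim.
\end{proof}

\paragraph{Summing over Time.}
The lemma leads directly to the code length bound.

\begin{thm}[Main Result]
\label{thm:main}
For every input $x_{1:T}$ and every model $\pws$, the redundancy
$R:=\ell_\ps(x_{1:T})-\ell_\pws(x_{1:T})$ of the model $\ps$ with parameters
$(\alpha,\eps,p_1)$, where $\eps>0$, satisfies
\begin{equation}
  R\leq\left[(N-1)\log\frac1\alpha+\log\frac1{1-\eps}\right]\cdot T
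       +\frac{\alpha\log\frac N\eps}{1-\alpha}\cdot\C_\pws
       +N\cdot D(u\parallel p_1).
  \label{eq:sharp}
\end{equation}
Consequently, all parameters admitted by Definition~\ref{dfn:ps} satisfy the
bound of \cite[Theorem~4.5]{mattern17},
\begin{equation}
\begin{split}
  \ell_\ps(x_{1:T})\leq\ell_\pws(x_{1:T})
  &+\left[\frac{\log\frac1{1-\eps}}{\log\frac1\alpha}+N\log\frac1\alpha
          +(N+1)\log\frac1{1-\eps}\right]\cdot T\\
  &+\frac{\log\frac N\eps}{\log\frac1\alpha}\cdot\C_\pws
   +N\cdot D(u\parallel p_1).
\end{split}
\label{eq:original}
\end{equation}
\end{thm}

\begin{proof}
For $\eps=0$ the right-hand side of \eqref{eq:original} is infinite.
For $\eps>0$ the bound \eqref{eq:sharp} implies \eqref{eq:original} term by term,
as $\log\frac1\alpha\leq\frac{1-\alpha}\alpha$.
So we prove \eqref{eq:sharp}.
We may assume $q_t(x_t)>0$ for all $t$, since otherwise $R=-\infty$.

Let $L_t(x):=\log(1/p_t(x))$ and $g_t:=L_t-L_{t+1}$, so that
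$g_t(x)=\log(p_{t+1}(x)/p_t(x))$.
By Definition~\ref{dfn:ps}, condition \eqref{eq:update} holds for
$(p,p',y)=(p_t,p_{t+1},x_t)$.
We sum \eqref{eq:split} over $t$ and apply Lemma~\ref{lem:invariant} with $q=q_t$,
\begin{equation}
  R\leq T\log\frac1{1-\eps}
       +\frac\alpha{1-\alpha}\sum_t\langle q_t,g_t\rangle+\sum_t g_t(x_t).
  \label{eq:sum}
\end{equation}

\block{Look-Ahead Sum.}
By \eqref{eq:floor} we have $0\leq L_t(x)\leq\log\frac N\eps$.
Summation by parts (recall $q_0=0$) therefore yields
\begin{equation}
  \sum_t\langle q_t,g_t\rangle
  =\sum_t\langle q_t-q_{t-1},L_t\rangle-\langle q_T,L_{T+1}\rangle
  \leq\log\frac N\eps\cdot\C_\pws.
  \label{eq:ahead}
\end{equation}

\block{Lag Sum.}
By \eqref{eq:update} we have $g_t(x)+\log\frac1\alpha\geq0$.
Once we add this quantity for the $N-1$ letters $x\neq x_t$ in every step, the
sum telescopes,
\begin{equation}
\begin{split}
  \sum_t g_t(x_t)
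  &\leq(N-1)\,T\log\frac1\alpha+\sum_x\bigl(L_1(x)-L_{T+1}(x)\bigr)\\
  &=(N-1)\,T\log\frac1\alpha+N\cdot D(u\parallel p_1)-N\cdot D(u\parallel p_{T+1}).
\end{split}
\label{eq:lag}
\end{equation}
Since $D(u\parallel p_{T+1})\geq0$, inserting \eqref{eq:ahead} and \eqref{eq:lag}
into \eqref{eq:sum} gives \eqref{eq:sharp}.
\end{proof}

\paragraph{Discussion.}
Three features account for the savings over \cite{mattern17}.
First, dividing the update rule by the \emph{new} prediction produces an average
that is at most $1$.
Jensen's inequality then points in the right direction and nothing has to be
maximized.
Second, \eqref{eq:update} is only a lower bound, so the mass shared among the
unobserved letters can be ignored and no detour through $\eps=0$ arises.
Third, we track $\langle q,L_t\rangle$, which is linear in $q$.
The divergence $D(q\parallel p_t)$ differs from it by the entropy of $q$, which
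is not Lipschitz near the boundary of the simplex.
That entropy is the reason for both the lemma on KL differences and the auxiliary
PWS.

The shorter route also shows what the share factor costs.
In \eqref{eq:original} the per-letter term $\log\frac1{1-\eps}/\log\frac1\alpha$
grows without bound as $\alpha\to1$ for fixed $\eps>0$.
In \eqref{eq:sharp} only $\log\frac1{1-\eps}$ remains.
This much is unavoidable: PS never predicts a probability above $1-\eps$, while a
PWS can code a constant sequence for free.

For a concrete choice of parameters let $T\geq2$, $p_1=u$, $\eps=1/T$ and
$\log\frac1\alpha=\sqrt{\log(NT)/(NT)}$, with $\alpha$ and $\eps$ as in
\cite{mattern17}.
Then $T\log\frac1{1-\eps}\leq2$ and \eqref{eq:sharp} gives
\[
  R\leq(1+\C_\pws)\cdot\sqrt{NT\log(NT)}+2.
\]
A PWS with $S$ segments has $\C_\pws\leq2S-1$, so for fixed $N$ the redundancy is
$O(S\sqrt{T\log T})$.

\paragraph{Extensions.}
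Lemma~\ref{lem:invariant} concerns a single step, hence $\alpha$ and $\eps$ may
change over time.
In Appendix~\ref{app:varying} we use this to recover the second theorem of
\cite{mattern17}, whose parameters do not depend on $T$.

\section{Conclusion}
\label{sec:conclusion}

The redundancy bound for generalized PS follows from one application of Jensen's
inequality, one summation by parts and one telescoping sum.
The argument needs just two properties of PS, namely the lower bound
\eqref{eq:update} on the update and the floor \eqref{eq:floor} on the
predictions.
Thus \eqref{eq:sharp} holds for every other way of distributing the shared mass
that maintains this floor.

\appendix

\section{Varying Parameters}
\label{app:varying}

\paragraph{PS Parameters.}
Now the update from $p_t$ to $p_{t+1}$ in Definition~\ref{dfn:ps} uses $\alpha_t$
and $\eps_t$.
We adopt the schedule of \cite[Assumption~A.1]{mattern17}.

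\begin{asm}
\label{asm:varying}
We have $\eps_t=\frac1{t+1}$,
$\log\frac1{\alpha_t}=\sqrt{\frac{\log(N(t+1))}{2Nt}}$ and
$p_1(x)\geq\frac1{2(N-1)}$ for all $x$.
\end{asm}

\paragraph{Code Length Analysis.}
The next bound implies \cite[Theorem~A.4]{mattern17} and removes its term
$\sqrt{128NT/\log T}$.

\begin{thm}
Under Assumption~\ref{asm:varying}, every input $x_{1:T}$ and every model $\pws$
satisfy
\[
  R\leq(1+\C_\pws)\cdot\sqrt{2NT\log(N(T+1))}+\log(T+1)+N\log2.
\]
\end{thm}

\begin{proof}
We keep $L_t$ and $g_t$ and again assume $q_t(x_t)>0$.
Let $\Lambda:=\log(N(T+1))$, $w_t:=\frac{\alpha_t}{1-\alpha_t}$ and $w_0:=0$.
The $w_t$ increase, because $\log(N(t+1))/t$ decreases.
The argument for \eqref{eq:floor} gives $p_t(x)\geq\eps_T/N$, and so
$0\leq L_t(x)\leq\Lambda$, for $t\leq T+1$.
Since $\sum_t\log\frac1{1-\eps_t}=\log(T+1)$, the split \eqref{eq:split} and
Lemma~\ref{lem:invariant} yield
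\[
  R\leq\log(T+1)+\sum_t\langle w_tq_t,g_t\rangle+\sum_t g_t(x_t).
\]

\block{Look-Ahead Sum.}
We have
$\lVert w_tq_t-w_{t-1}q_{t-1}\rVert\leq(w_t-w_{t-1})+w_{t-1}\lVert q_t-q_{t-1}\rVert$,
and these bounds add up to at most $w_T\,\C_\pws$.
Summing by parts as in \eqref{eq:ahead} and using $w_T\leq1/\log\frac1{\alpha_T}$
we get
\[
  \sum_t\langle w_tq_t,g_t\rangle
  \leq\Lambda\,w_T\,\C_\pws
  \leq\sqrt{2NT\Lambda}\cdot\C_\pws.
\]

\block{Lag Sum.}
We argue as in \eqref{eq:lag} and use
$\log\frac1{\alpha_t}\leq\sqrt{\Lambda/(2Nt)}$, $\sum_t t^{-1/2}\leq2\sqrt T$ and
$p_1(x)\geq u(x)/2$,
\[
  \sum_t g_t(x_t)
  \leq(N-1)\sum_t\log\frac1{\alpha_t}+N\cdot D(u\parallel p_1)
  \leq\sqrt{2NT\Lambda}+N\log2.
\]
The three displays together give the claim.
\end{proof}

\end{document}
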